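\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\pf}{\noindent\textsc{Proof.} }

\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\EE{{\mathbb E}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\j{{\bf j}}
\def\k{{\bf k}}
\def\eps{\epsilon}

\begin{document}
\title{The critical field of view of nonnegative Hermite multiplier kernels\\ for locating point-masses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stars and cells have positive intensities, and a method for locating them should not let one cancel another. For the point-mass isolation operator of Chui and Mhaskar, which applies a multiplier to the Hermite moments of degree $<n^2$, this means that the kernel should be nonnegative. We determine how large a ball admits a uniformly localized multiplier kernel that is nonnegative and bounded below on the diagonal. In every dimension the critical radius is $(\pi/\sqrt8)\,n/\log n$, whereas a radius of order $n$ is possible without the sign condition. If nonnegativity is required only at distances up to $\alpha/n$, with $\alpha$ large and at most $n^2$, the critical radius is $(\pi/\sqrt2)\,n/\log\alpha$. We also find all normalized limits of radial multipliers whose kernels are nonnegative for $|\x+\y|\le 2Cn$. They are the moment sequences on an interval strictly inside $(-1,1)$, determined by the arithmetic-geometric mean.
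\end{abstract}

\section{Introduction}\label{intsect}

The image of a star cluster, or of a sample of stained cells, is made of positive sources that differ widely in brightness and often lie too close together to be told apart. No instrument is expected to resolve them all. It is expected, however, that switching on one source will not make another disappear. A linear method has this property precisely when its point-spread function is nonnegative. Otherwise, a faint source lying in a negative sidelobe of a bright one can be erased.

Chui and Mhaskar \cite{CM} proposed to locate the atoms of a measure $\tau=\sum_\ell a_\ell\delta_{\x_\ell}$ on $\RR^q$ by thresholding the function $\int\Phi_n(\x,\y)\,d\tau(\y)$, where
\begin{equation}\label{cmkernel}
\Phi_n(\x,\y)=n^{-q}\sum_{\j\in\ZZ_+^q}H\Big(\frac{\sqrt{|\j|_1}}{n}\Big)\psi_\j(\x)\psi_\j(\y),
\end{equation}
the $\psi_\j$ are the Hermite functions, and $H$ is a smooth lowpass filter. Since this \textbf{point-mass isolation operator} (PIO) acts on each Hermite moment separately, it treats spatial and Fourier data alike. According to \cite[Lemma~4.1]{CM}, its kernel is localized at the scale $1/n$ and is bounded below on the diagonal in a region $|\x|\le Cn$, which we call the \textbf{field of view}. It is also nonnegative there when $|\x-\y|\le\alpha/n$, for some $\alpha>0$. Longer-range interference is controlled in \cite{CM} by assuming that the sources are separated. How far can $\alpha$ be increased by a better choice of filter? In particular, can the kernel be nonnegative in the whole field of view?

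For trigonometric moments, the kernels of Fej\'er and Jackson show that nonnegativity costs only a constant factor in resolution. Positive summability kernels also exist for Jacobi series \cite{askey}. The Hermite case is different. Sarmanov and Bratoeva \cite{SB} proved that a series $\sum h_k\psi_k(x)\psi_k(y)$ with $h_0=1$ and $\sum h_k^2<\infty$ is nonnegative on $\RR^2$ if and only if the $h_k$ are the moments of a probability measure on $[-1,1]$. This rules out nontrivial finite sums, but gives no estimate for a bounded field of view. The refined localization estimates in \cite{PX, IPX} do not address the sign of the kernel. Recent work that needs positivity obtains it by giving up the multiplier form. Cloninger and Mhaskar \cite{cloninger} square the kernel \eqref{cmkernel}, and Klep, Magron and Sch\"otz \cite{KMS} truncate the exponential series in Mehler's formula. We know of no earlier estimate for the region in which a localized Hermite multiplier kernel can be nonnegative.

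The objective of this paper is to find the exact trade-off between the two constants. For large $\alpha\le n^2$, it is
$$
C\log\alpha=\pi/\sqrt2 .
$$
If $C\log\alpha$ equals a larger constant, then no multiplier gives a uniformly bounded kernel with the required sign and diagonal lower bound. If it equals a smaller constant, then we construct a localized one. The choice $\alpha=n^2$ shows that nonnegativity in the whole field of view reduces the radius of the latter from order $n$ to $(\pi/\sqrt8)\,n/\log n$. Our second theorem describes what happens if $C$ is kept fixed. For radial multipliers whose kernels are nonnegative whenever the midpoint of $\x$ and $\y$ lies in the field of view, it gives an exact finite-degree counterpart of the Sarmanov--Bratoeva theorem. In particular, the resolution of such kernels does not tend to zero as $n\to\infty$.

Both theorems rest on one observation. In the variables $U=|\x+\y|^2/4$ and $V=|\x-\y|^2/4$, a radial multiplier kernel solves the Klein--Gordon equation $F_{UV}=F$, whatever the dimension. Nonnegative solutions decay exponentially away from the diagonal, and a weighted polynomial can imitate this decay only over a limited range. In the other direction, nonnegativity on a single line $U=b^2$ propagates to all smaller $U$, which reduces the construction to a problem in one variable.

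We formulate the problem in Section~\ref{problemsect} and state the theorems in Section~\ref{mainsect}. Section~\ref{backsect} contains the known facts and the lemmas that we need, and Sections~\ref{pfsect} and~\ref{pf2sect} contain the proofs. Consequences for groups of unresolved point-masses are drawn in Section~\ref{application}, and the scope of the results is discussed in Section~\ref{remark}.

\section{Problem statement}\label{problemsect}

Fix integers $q\ge1$ and $S>q$. We write $|\cdot|$ for the Euclidean norm, $|\j|_1=j_1+\cdots+j_q$, and $\psi_\j(\x)=\prod_i\psi_{j_i}(x_i)$, where the $\psi_k$ are the orthonormal Hermite functions. The Hermite moments of a finite measure $\tau$ are $\hat\tau(\j)=\int\psi_\j\,d\tau$.

For an integer $n\ge1$, a \textbf{filter of order} $n$ is a family of real numbers $h_\j$ that vanish for $|\j|_1\ge n^2$. It is \textbf{radial} if $h_\j$ depends only on $k=|\j|_1$, and we then write $h_k$. The associated PIO and its kernel are
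\begin{equation}\label{kerneldef}
\mathcal T(\tau;\x)=n^{-q}\sum_\j h_\j\hat\tau(\j)\psi_\j(\x)=\int\Phi(\x,\y)\,d\tau(\y),\qquad
\Phi(\x,\y)=n^{-q}\sum_\j h_\j\psi_\j(\x)\psi_\j(\y).
\end{equation}
The multiplier form expresses the fact that the operator commutes with the fractional Fourier transforms in each variable. We impose no smoothness or sign condition on the filter, and it may depend on $n$ in any way.

\begin{definition}\label{admdef}
Let $A,C,\alpha>0$. A filter of order $n$ is $(A,C,\alpha)$-\textbf{admissible} if its kernel satisfies
\begin{align}
|\Phi(\x,\y)|&\le A(1+n|\x-\y|)^{-S}, &&\x,\y\in\RR^q,\label{loc}\\
\Phi(\x,\x)&\ge1, &&|\x|\le Cn,\label{diag}\\
\Phi(\x,\y)&\ge0, &&|\x|,|\y|\le Cn,\quad |\x-\y|\le\alpha/n.\label{pos}
\end{align}
\end{definition}

By \cite[Lemma~4.1]{CM}, a constant multiple of the filter in \eqref{cmkernel} is admissible for some $A,C,\alpha$ independent of $n$. The problem is to decide how large $C$ and $\alpha$ can be simultaneously while $A$ stays bounded.

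\section{Main results}\label{mainsect}

Our first theorem gives a lower bound and a matching construction. The lower bound does not use localization, and it tolerates small negative values.

\begin{theorem}\label{maintheo}
Let $\beta>0$, and for $\alpha>1$ put $C=\beta/\log\alpha$.
\begin{enumerate}
\item[{\rm (a)}] Let $\beta>\pi/\sqrt2$ and $0<\delta<1-\pi/(\sqrt2\beta)$. There is $\alpha_0=\alpha_0(\beta,\delta)$ with the following property. If $\alpha_0\le\alpha\le n^2$, and the kernel of a filter of order $n$ satisfies \eqref{diag} and
\begin{equation}\label{almostpos}
\Phi(\x,\y)\ge-e^{-C\alpha},\qquad |\x|,|\y|\le Cn,\quad|\x-\y|\le\alpha/n,
\end{equation}
then $\sup_{\x,\y\in\RR^q}|\Phi(\x,\y)|\ge\exp(\alpha^\delta)$.
\item[{\rm (b)}] Let $\beta<\pi/\sqrt2$. There are $A$ and $\alpha_0$, depending only on $\beta,q,S$, such that a radial $(A,C,\alpha)$-admissible filter of order $n$ exists whenever $\alpha_0\le\alpha\le n^2$. If $\alpha=n^2$, its kernel can be taken nonnegative for all $\x,\y$ with $|\x+\y|\le2Cn$.
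\end{enumerate}
\end{theorem}

When $\alpha=n^2$ and $n$ is large, the restriction on $|\x-\y|$ in \eqref{pos} is void. This gives the following statement.

\begin{cor}\label{globalcor}
Let $\beta>0$, $\beta\ne\pi/\sqrt8$. Consider kernels \eqref{kerneldef} that satisfy \eqref{loc} with $A$ independent of $n$, together with
$$
\Phi(\x,\x)\ge1,\qquad\Phi(\x,\y)\ge0,\qquad|\x|,|\y|\le\beta n/\log n .
$$
Such kernels exist for all large $n$ if and only if $\beta<\pi/\sqrt8$.
\end{cor}

Next, we keep $C$ fixed and drop the conditions \eqref{loc} and \eqref{diag}. For $0<s_-<s_+$, let
$$s(\varphi)=(s_-^2\cos^2\varphi+s_+^2\sin^2\varphi)^{1/2},$$
and consider the equations
\begin{equation}\label{agm}
\frac2\pi\int_0^{\pi/2}\frac{d\varphi}{s(\varphi)}=1,\qquad
\frac2\pi\int_0^{\pi/2}\big(s(\varphi)^2-s(\varphi)\big)\,d\varphi=\frac1{C^2}.
\end{equation}
By Gauss's formula, the first one says that the arithmetic-geometric mean of $s_-$ and $s_+$ equals $1$. Lemma~\ref{potlemma} shows that the system has exactly one solution. We put
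$$
r_-=\frac{1-s_+}{1+s_+},\qquad r_+=\frac{1-s_-}{1+s_-},\qquad\mbox{so that }-1<r_-<0<r_+<1 .
$$

\begin{theorem}\label{agmtheo}
Let $C>0$. For a real sequence $(h_k)_{k\ge0}$ with $h_0=1$, the following are equivalent.
\begin{enumerate}
\item[{\rm (i)}] There are radial filters $h^{(n)}$ of order $n=1,2,\ldots$, whose kernels are nonnegative for $|\x+\y|\le2Cn$, such that $h^{(n)}_k\to h_k$ for every $k$.
\item[{\rm (ii)}] There is a probability measure $\nu$ on $[r_-,r_+]$ such that $h_k=\int r^k\,d\nu(r)$ for every $k$.
\end{enumerate}
Moreover, as $C\to0$, we have $r_-\to-1$ and
\begin{equation}\label{rasymp}
1-r_+\sim\frac{8\sqrt2}{eC}\exp\Big(-\frac{\pi}{\sqrt2\,C}\Big).
\end{equation}
\end{theorem}

The filters in \eqref{cmkernel} tend to $1$ for each $k$, as those of an approximate identity must. By Theorem~\ref{agmtheo}, this is incompatible with nonnegativity for $|\x+\y|\le2Cn$, however small the constant $C$ is. The kernel of any limit in (i) is a mixture of the Gaussians \eqref{mehler} below with $s\ge s_-$.

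\section{Background}\label{backsect}

We collect facts about Hermite functions in Sub-Section~\ref{hermitesect}, prove four lemmas in Sub-Section~\ref{prelimsect}, and treat the weight needed for Theorem~\ref{agmtheo} in Sub-Section~\ref{potsect}.

\medskip
\noindent\textbf{Constant convention:}\\
\textit{We use $c,c_1,c_2,\ldots$ for positive constants that may change from one occurrence to the next. They may depend on $q$, $S$ and the parameters fixed in the statement or proof at hand, but never on $n$, $\alpha$, or the degree of a polynomial that is allowed to grow.}

\subsection{Hermite functions}\label{hermitesect}

Let $P_k(\x,\y)=\sum_{|\j|_1=k}\psi_\j(\x)\psi_\j(\y)$, and put
$$
U=\frac{|\x+\y|^2}4,\qquad V=\frac{|\x-\y|^2}4,\qquad s=\frac{1-r}{1+r}.
$$
Every pair $U,V\ge0$ arises in this way. For complex $r$ with $|r|<1$, Mehler's formula \cite[(6.1.13)]{AAR} reads
\begin{equation}\label{mehler}
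\sum_{k=0}^\infty r^kP_k=\frac{\exp(-sU-V/s)}{(\pi(1-r^2))^{q/2}}
=\frac{e^{-U-V}}{(\pi(1-r^2))^{q/2}}\exp\Big(\frac{2rU}{1+r}-\frac{2rV}{1-r}\Big).
\end{equation}
Thus $P_k$ is a function of $(U,V)$, and we use the same symbol for a kernel in either set of variables. Comparing coefficients of $r^k$, we see that $e^{U+V}P_k$ is a polynomial of total degree $k$, in which $V^k$ has the coefficient $\pi^{-q/2}(-2)^k/k!$. We also see that every finite linear combination $F$ of the $P_k$ satisfies
\begin{equation}\label{kg}
F_{UV}=F .
\end{equation}

Formula \eqref{mehler} on the diagonal, with the Schwarz inequality for the first estimate, gives for $t>0$
\begin{equation}\label{mehlerbds}
\sum_k e^{-tk}|P_k|\le\big(\pi(1-e^{-2t})\big)^{-q/2},\qquad
|\psi_k(v)|\le\frac{\exp(tk-\frac12v^2\tanh t)}{(\pi(1-e^{-4t}))^{1/4}} .
\end{equation}
We also use the standard identities
\begin{equation}\label{coherent}
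\psi_k'=\sqrt{\tfrac k2}\,\psi_{k-1}-\sqrt{\tfrac{k+1}2}\,\psi_{k+1},\qquad
\int_\RR e^{i\xi v-v^2/2}\psi_k(v)\,dv=\pi^{1/4}e^{-\xi^2/4}\frac{(i\xi/\sqrt2)^k}{\sqrt{k!}} .
\end{equation}

Finally, let $H$ be infinitely differentiable and non-increasing, with $H=1$ on $[0,1/2]$ and $H=0$ on $[1,\infty)$. Then the kernel \eqref{cmkernel} satisfies (\cite[Lemma~4.1(a)]{CM}; see also \cite{PX})
\begin{equation}\label{cmloc}
|\Phi_n(\x,\y)|\le c(H,q,S)\,(1+n|\x-\y|)^{-S},\qquad\x,\y\in\RR^q .
\end{equation}

\subsection{Preliminary results}\label{prelimsect}

The first lemma is Riemann's method for the equation \eqref{kg}. It shows that a radial kernel can be prescribed freely on one line, and that nonnegativity on this line propagates inward.

\begin{lemma}\label{goursat}
Let $m,b\ge0$, and let $f(V)=e^{-V}R(V)$, where $R$ is a real polynomial of degree $\le m$. There is exactly one $F=\sum_{k\le m}d_kP_k$ with $F(b^2,\cdot)=f$. It has the following properties.
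\begin{enumerate}
\item[{\rm (a)}] If $f\ge0$ on $[0,\infty)$, then $F(U,V)\ge f(V)$ for $0\le U\le b^2$ and $V\ge0$.
\item[{\rm (b)}] With $\phi(v)=f(v^2)$, we have $|F(U,v^2)|\le\int_v^\infty e^{2bt}|\phi'(t)|\,dt$ for all $U,v\ge0$.
\end{enumerate}
\end{lemma}

\pf Existence and uniqueness hold because $e^VP_k(b^2,V)$ has degree exactly $k$. The operator $Jf(V)=\int_V^\infty f(W)\,dW$ acts on the finite-dimensional space of functions $f$ under consideration. Integrating \eqref{kg} in $V$ gives $\partial_UF=-JF$, so that
$$
F(U,\cdot)=\sum_{j=0}^\infty\frac{(b^2-U)^j}{j!}J^jf .
$$
Since $J$ preserves nonnegativity, this proves (a).

Next, $J^jf(V)=-\frac1{j!}\int_V^\infty(W-V)^jf'(W)\,dW$, and hence
$$
F(U,V)=-\int_V^\infty I\big((b^2-U)(W-V)\big)f'(W)\,dW,\qquad I(z)=\sum_{j=0}^\infty\frac{z^j}{j!^2}.
$$
For $z\ge0$ we have $0<I(z)\le e^{2\sqrt z}$. For $z<0$, $I(z)$ is the Bessel function $J_0(2\sqrt{-z})$, of modulus at most $1$. The factor $I$ in the integral is therefore at most $e^{2b\sqrt W}$ in modulus, and the substitution $W=t^2$ gives (b). \qed

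The second lemma says that nonnegative solutions of \eqref{kg} decay exponentially on average. It resembles Agmon's estimates \cite{agmon}, with the sign condition taking the place of ellipticity.

\begin{lemma}\label{decay}
Let $G\ge0$ be a smooth solution of $G_{UV}=G$ on $\mathcal R=[0,U_0]\times[0,V_0]$, and let $0<\eps<1$. Then
$$
\int_0^{(1-\eps)U_0}\!\!\int_0^{\eps V_0}e^{2(1-\eps)\sqrt{UV}}G\,dV\,dU\le\frac2{\eps^2}\iint_{\mathcal R}G .
$$
\end{lemma}

\pf Let
$$
\xi(U)=\min\Big(U,\frac{1-\eps}\eps(U_0-U)\Big),\qquad\zeta(V)=\min\Big(V,\frac\eps{1-\eps}(V_0-V)\Big).
$$
These functions vanish at the ends of their intervals, and $\xi'(U)\zeta'(V)\le1$ almost everywhere. For $j\ge1$, one integration by parts in each variable gives
$$
\iint_{\mathcal R}(\xi\zeta)^jG=\iint_{\mathcal R}(\xi\zeta)^jG_{UV}=j^2\iint_{\mathcal R}(\xi\zeta)^{j-1}\xi'\zeta'\,G\le j^2\iint_{\mathcal R}(\xi\zeta)^{j-1}G .
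$$
Thus $\iint_{\mathcal R}(\xi\zeta)^jG\le j!^2\iint_{\mathcal R}G$. Since $4^jj!^2/(2j)!\le2j+1$, it follows that
$$
\iint_{\mathcal R}\cosh\big(2(1-\eps)\sqrt{\xi\zeta}\big)\,G\le\sum_{j=0}^\infty(2j+1)(1-\eps)^{2j}\iint_{\mathcal R}G\le\eps^{-2}\iint_{\mathcal R}G .
$$
It remains to note that $\xi\zeta=UV$ on the smaller rectangle. \qed

The third lemma limits the decay that a weighted polynomial can have. It combines the Mhaskar--Saff majorant \cite{MS} with the logarithmic integral \cite{koosis}, in the spirit of the theory of fast decreasing polynomials \cite{IT}.

\begin{lemma}\label{logint}
Let $0<\rho\le\ell\le a$, and let $\phi(z)=e^{-z^2}R(z)$, where $R\not\equiv0$ is an even polynomial of degree $\le a^2$. If $|\phi|\le1$ on $\RR$, then
$$
\log|\phi(0)|\le\frac{4\rho}\pi\Big(a+\rho+\frac1\pi\int_0^\ell\frac{\log|\phi(t)|}{t^2+\rho^2}\,dt\Big).
$$
\end{lemma}

\pf Choose the branch with $\sqrt{z^2-a^2}\sim z$ at infinity, and let
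$$
\Omega(z)=a^2\log\Big|\frac{z+\sqrt{z^2-a^2}}a\Big|-\mathrm{Re}\big(z\sqrt{z^2-a^2}\big).
$$
This function is continuous, vanishes on $[-a,a]$, and is harmonic elsewhere. At infinity, $\Omega(z)+\mathrm{Re}\,z^2=a^2\log|z|+O(1)$. Hence $\Lambda=\log|\phi|-\Omega$ is subharmonic and bounded above off $[-a,a]$, with nonpositive boundary values. By the maximum principle, $\Lambda\le0$ everywhere.

Let $z=X+iY$ with $|z|=\rho$ and $Y\ne0$. We majorize $\Lambda$ by its Poisson integral in the half-plane containing $z$, and discard the nonpositive contribution from $|t|>\ell$. This gives
$$
\Lambda(z)\le\frac{|Y|}\pi\int_0^\ell\Big(\frac1{|t-z|^2}+\frac1{|t+z|^2}\Big)\log|\phi(t)|\,dt\le\frac{2|Y|}\pi\int_0^\ell\frac{\log|\phi(t)|}{t^2+\rho^2}\,dt,
$$
where we used $|t-z|^2+|t+z|^2=2(t^2+\rho^2)$ and $\log|\phi(t)|\le0$.

Locally, $\Omega$ is the real part of a primitive of $-2\sqrt{z^2-a^2}$. Integrating vertically from $X$, we get $\Omega(z)\le2|Y|(a+\rho)$. Finally, $\log|\phi(0)|$ is at most the mean of $\Lambda+\Omega$ over the circle $|z|=\rho$, and the mean of $|Y|$ is $2\rho/\pi$. \qed

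The fourth lemma supplies a weighted polynomial whose decay is nearly the fastest possible.

\begin{lemma}\label{profile}
Fix $0<\beta_1<\pi/\sqrt2$, and put $b=\beta_1\sqrt m/\log m$. For all large real $m$ there is a real polynomial $R$ of degree $\le m$ such that $\phi(v)=e^{-v^2}R(v^2)$ satisfies, for $v\ge0$,
\begin{equation}\label{profilebds}
\phi(0)\ge2,\qquad\phi(v)\ge e^{-3b^2-v^2},\qquad|\phi'(v)|\le c\sqrt m\,e^{-2bv}(1+\sqrt m\,v)^{-S-1}.
\end{equation}
\end{lemma}

\pf Choose $0<\vartheta<\pi/2$ and $0<\eps<1/2$ with $\sqrt2(1-2\eps)\vartheta\ge\beta_1$. Let $Z$ and $Z_1$ be independent random variables, where $Z$ has density proportional to $e^{-\cosh t}$, and $Z_1$ has a fixed even $C^\infty$ density supported in $[-1,1]$. Put
$$
\Xi=\frac b\vartheta Z+\eps\sqrt{2m}\,Z_1,\qquad g(v)=e^{-v^2/2}\,\EE e^{i\Xi v},\qquad\omega(v)=e^{-b|v|}(1+\sqrt m|v|)^{-S-1}.
$$
Then $g$ is real and even, and $g(0)=1$. Shifting the line of integration to $\mathrm{Im}\,t=\pm\vartheta$ shows that the characteristic function of $Z$ and its derivative are $O(e^{-\vartheta|v|})$. The characteristic function of $Z_1$ is a Schwartz function. Therefore
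\begin{equation}\label{gbd}
|g|+m^{-1/2}|g'|\le c\,\omega .
\end{equation}

We now estimate $g_k=\int g\psi_k$ for $k>m\ge e^2$. By \eqref{coherent},
$$
|g_k|\le\pi^{1/4}\,\EE\big[(e^{-T}T^k/k!)^{1/2}\big],\qquad T=\Xi^2/2 .
$$
The quantity $e^{-T}T^k/k!$ is always at most $1$. If $T\le(1-\eps)^2k$, it is at most $((T/k)e^{1-T/k})^k\le e^{-ck}$. If $T>(1-\eps)^2k$, then
$$
|Z|>(1-2\eps)\vartheta\sqrt{2k}/b\ge\sqrt{k/m}\,\log m\ge\log k,
$$
and this event has probability at most $ce^{-k/2}$. Hence $|g_k|\le ce^{-c_1k}$ for $k>m$.

Let $p=\sum_{k\le m}g_k\psi_k$. We apply the second bound in \eqref{mehlerbds} with $t=c_1/2$, and the formula for $\psi_k'$ in \eqref{coherent}, to obtain
$$
|g(v)-p(v)|+|g'(v)-p'(v)|\le ce^{-c_2m-c_2v^2}\le ce^{-c_3m}\omega(v).
$$
The last step uses $b|v|\le c_2v^2/2+b^2/(2c_2)$ and $b^2=o(m)$. Thus $p$ is real and even, it satisfies \eqref{gbd}, and $p(0)\to1$.

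Take $\phi(v)=4p(v)^2+e^{-3b^2-v^2}$, which has the required form. The first two inequalities in \eqref{profilebds} are clear, and $|8pp'|\le c\sqrt m\,\omega^2$. The derivative of the second summand is at most $2ve^{-v^2/2}e^{-b^2}e^{-2bv}$ in modulus. Since $e^{-b^2}$ decays faster than every power of $m$, the third inequality follows. \qed

\subsection{Weighted polynomials on the half-line}\label{potsect}

Let $Q$ be continuous and convex on $[0,\infty)$, with $Q(t)/\log t\to\infty$, and let $w=e^{-Q}$. We use the following results from \cite{ST}.
\begin{enumerate}
\item[(W1)] (Theorems I.1.3, IV.1.10.) The equilibrium measure $\sigma$ of $w$ is a probability measure whose support is a nondegenerate compact interval $\Delta$. For a suitable constant $F_w$, the function $\Gamma(t)=Q(t)-\int\log|t-y|\,d\sigma(y)-F_w$ is $\le0$ on $\Delta$, and $\ge0$ quasi-everywhere on $[0,\infty)$.
\item[(W2)] (Theorem IV.1.5.) Among all intervals $[t_-,t_+]\subset[0,\infty)$, the interval $\Delta$ maximizes
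$$
\mathcal F(t_-,t_+)=\log\frac{t_+-t_-}4-\frac2\pi\int_0^{\pi/2}Q(t_-\cos^2\varphi+t_+\sin^2\varphi)\,d\varphi .
$$
\item[(W3)] (Theorem III.2.1.) If $\deg R\le N$, then $|Rw^N|(t)\le e^{-N\Gamma(t)}\max_\Delta|Rw^N|$ for $t\ge0$.
\item[(W4)] (Theorem III.1.3.) If $t_0,\ldots,t_m\ge0$ maximize $\prod_{i<j}|t_i-t_j|w(t_i)w(t_j)$, then their normalized counting measures converge weakly to $\sigma$ as $m\to\infty$.
\end{enumerate}

\begin{lemma}\label{potlemma}
Let $C>0$ and $Q(t)=C^2(t-2\sqrt t)$.
\begin{enumerate}
\item[{\rm (a)}] The system \eqref{agm} has exactly one solution $0<s_-<s_+$, and $\Delta=[s_-^2,s_+^2]$.
\item[{\rm (b)}] The function $\Gamma$ is continuous and positive on $[0,\infty)\setminus\Delta$, and $\Gamma(t)/t\to C^2$ as $t\to\infty$.
\item[{\rm (c)}] For $t^*\in\Delta$ and $\eps>0$, there are an integer $m\ge1$ and a real polynomial $R_0\not\equiv0$ of degree $\le m$ such that $|R_0w^m|(t)\le\frac12\max_{[0,\infty)}|R_0w^m|$ for all $t\ge0$ with $|t-t^*|\ge\eps$.
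\end{enumerate}
\end{lemma}

\pf (a) Since $Q$ is strictly convex, $\mathcal F$ is strictly concave. Also, $\partial\mathcal F/\partial t_-\to+\infty$ as $t_-\downarrow0$, because $\int_0^{\pi/2}(\cos^2\varphi/\sin\varphi)\,d\varphi$ diverges. Hence the maximizer in (W2) has $t_->0$, and it is the only critical point. A point is critical if and only if
$$
(\partial_{t_-}+\partial_{t_+})\mathcal F=0,\qquad(t_-\partial_{t_-}+t_+\partial_{t_+})\mathcal F=0 .
$$
With $t_\pm=s_\pm^2$, these are the equations \eqref{agm}.

(b) On each component of $[0,\infty)\setminus\Delta$, the function $\Gamma$ is continuous and strictly convex, and it is nonnegative by (W1). By monotone convergence and (W1), it tends to $0$ at the adjacent endpoint of $\Delta$. It is therefore positive on that component. The behavior at infinity is evident.

(c) By (W4), for large $m$ two of the extremal points, say $t_0$ and $t_1$, lie within $\eps/5$ of $t^*$. By extremality, $w(t)^m\prod_{j\ge1}|t-t_j|$ is largest at $t=t_0$. Hence $R_0(t)=\prod_{j\ge2}(t-t_j)$ satisfies
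$$
|R_0w^m|(t)\le\frac{|t_0-t_1|}{|t-t_1|}\,|R_0w^m|(t_0),
$$
and the fraction is at most $1/2$ when $|t-t^*|\ge\eps$. \qed

\section{Proof of Theorem~\ref{maintheo}}\label{pfsect}

\noindent\textsc{Proof of Theorem~\ref{maintheo}}(a). Fix $0<\eps<1/4$ and $\kappa$ such that
\begin{equation}\label{kappadef}
\frac\pi{\sqrt2(1-4\eps)\beta}<\kappa<1-\delta .
\end{equation}
We take $\alpha$ large, so that in particular $C\le1$. Let $A=\sup|\Phi|$, and note that $A\ge1$.

When $\x$ and $\y$ are restricted to the first coordinate axis, $\Phi$ becomes a linear combination of the products $\psi_k(x)\psi_k(y)$ with $k<n^2$. By Sub-Section~\ref{hermitesect} with $q=1$, this restriction is a solution $F(U,V)$ of \eqref{kg}, and $e^{U+V}F$ is a polynomial of degree $<n^2$. We have $|F|\le A$ for $U,V\ge0$.

Put
$$
u_0=(1-\eps)Cn,\qquad v_0=\eps C\alpha/n,\qquad\mathcal R=[0,u_0^2]\times[0,v_0^2].
$$
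Since $\alpha\le n^2$, we have $u_0+v_0\le Cn$. Also $2v_0\le\alpha/n$. Taking $x=u+v$ and $y=u-v$ in \eqref{almostpos}, we find that $F\ge-e^{-C\alpha}\ge-e^{-2u_0v_0}$ on $\mathcal R$. Consequently,
$$
G=F+2\exp\Big(-\frac{v_0}{u_0}U-\frac{u_0}{v_0}V\Big)
$$
is a solution of \eqref{kg} with $|F|\le G\le3A$ on $\mathcal R$.

We apply Lemma~\ref{decay} to $G$ and average over $U\in[(1-2\eps)u_0^2,(1-\eps)u_0^2]$. This yields $u>0$, with $u^2$ in that interval, such that
$$
\int_0^{\eps v_0^2}e^{2(1-\eps)u\sqrt V}|F(u^2,V)|\,dV\le6\eps^{-3}Av_0^2 .
$$
Now set
$$
A'=6\eps^{-4}A,\qquad\phi(v)=F(u^2,v^2)/A',\qquad\ell=\sqrt\eps\,v_0,\qquad b=2(1-4\eps)Cn .
$$
Then $b\le2(1-\eps)u$. Using \eqref{diag} for the value at $0$, we obtain
\begin{equation}\label{phiprops}
|\phi|\le1\ \mbox{ on }\RR,\qquad\phi(0)\ge1/A',\qquad\int_0^\ell e^{bt}|\phi(t)|\,t\,dt\le\ell^2 .
\end{equation}

Let $D=\kappa\log\alpha$ and $\rho=\ell e^{-D}$. The inequality $\log y\le y$ gives
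$$
\log|\phi(t)|\le-bt+2D+e^{-2D}e^{bt}|\phi(t)| .
$$
We integrate this against $(t^2+\rho^2)^{-1}$ over $[\rho,\ell]$. For the last term, we use \eqref{phiprops} and the bound $(t^2+\rho^2)^{-1}\le t\rho^{-3}$. On $[0,\rho]$ we use only $\log|\phi|\le0$. The result is
$$
\int_0^\ell\frac{\log|\phi(t)|}{t^2+\rho^2}\,dt\le-b(D-1)+\frac{2D+1}\rho .
$$
Lemma~\ref{logint} applies with $a=\sqrt2\,n$, and shows that
$$
\log A'\ge\frac{4\rho}\pi\Big(\frac{bD}\pi-\sqrt2\,n-\rho-\frac b\pi\Big)-(2D+1).
$$
By \eqref{kappadef},
$$
\frac{bD}\pi-\sqrt2\,n=\Big(\frac{2(1-4\eps)\beta\kappa}\pi-\sqrt2\Big)n\ge cn .
$$
On the other hand, $\rho+b/\pi\le2Cn$, and $C\to0$ as $\alpha\to\infty$. Since $n\rho=\eps^{3/2}C\alpha^{1-\kappa}$, we conclude that for large $\alpha$,
$$
\log A\ge c\,\frac{\alpha^{1-\kappa}}{\log\alpha}-c_1\log\alpha\ge\alpha^\delta .
$$
All constants in this argument depend only on $\beta$ and $\delta$. \qed

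\noindent\textsc{Proof of Theorem~\ref{maintheo}}(b). We build a kernel of degree roughly $\alpha$, stretch it by a symmetry of \eqref{kg}, and then remove the high degrees created by the stretching.

Fix $\beta_1<\pi/\sqrt2$ and $0<\eps<1/2$ with $(1-\eps)^{5/2}\beta_1>\beta$, and put
$$
m=\min\big(\alpha\log\alpha,\ (1-\eps)^5n^2\big),\qquad\lambda=\frac{(1-\eps)^5n^2}m\ge1,\qquad b=\frac{\beta_1\sqrt m}{\log m}.
$$
For large $\alpha\le n^2$ we have $(1-\eps)^5\alpha\le m\le\alpha\log\alpha$. Thus $\log m/\log\alpha\to1$ as $\alpha\to\infty$, uniformly in $n$. In particular, $\sqrt\lambda\,b\ge Cn$ for large $\alpha$.

Let $\phi$ be as in Lemma~\ref{profile}, and let $F=\sum_{k\le m}d_kP_k$ be determined by $F(b^2,v^2)=\phi(v)$. Lemma~\ref{goursat}(b) and \eqref{profilebds} give
\begin{equation}\label{Floc}
|F(U,V)|\le c(1+\sqrt{mV})^{-S},\qquad U,V\ge0 .
\end{equation}
The $d_k$ are eigenvalues of the integral operator on $L^2(\RR^q)$ with kernel $F$. Since $S>q$, Schur's test yields $|d_k|\le cm^{-q/2}$.

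Define $F_\lambda(U,V)=F(U/\lambda,\lambda V)$. By \eqref{Floc},
\begin{equation}\label{Flloc}
|F_\lambda(\x,\y)|\le c(1+n|\x-\y|)^{-S},\qquad\x,\y\in\RR^q .
\end{equation}
Let $\x,\y$ be as in \eqref{pos}. Then $U\le C^2n^2\le\lambda b^2$, so Lemma~\ref{goursat}(a) gives $F_\lambda(U,V)\ge\phi(\sqrt{\lambda V})$. If $m=\alpha\log\alpha$, then $\lambda V\le\alpha^2/m=m/\log^2\alpha$. Otherwise $\lambda=1$, and $V\le C^2n^2\le cm/\log^2\alpha$. In both cases $b^2\le cm/\log^2\alpha$. Thus \eqref{profilebds} shows that for such $\x,\y$,
\begin{equation}\label{floor}
F_\lambda(\x,\x)\ge2,\qquad F_\lambda(\x,\y)\ge\exp(-cm/\log^2\alpha).
\end{equation}

Next we expand $F_\lambda$ in terms of the $P_j$. In \eqref{mehler}, the stretching replaces $s$ by $s/\lambda$. Equivalently, it replaces $r$ by
$$
\tilde r=\frac{r+\chi}{1+\chi r},\qquad\chi=\frac{\lambda-1}{\lambda+1}.
$$
Cauchy's formula on the circle $|r|=r_0=(1-\eps)/(1+\eps)$ therefore gives $F_\lambda=\sum_{j\ge0}e_jP_j$, with the real coefficients
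$$
e_j=\frac1{2\pi i}\oint\frac{(1-\tilde r^2)^{q/2}}{(1-r^2)^{q/2}}\,\tilde r^{\,j}\sum_{k\le m}d_kr^{-k-1}\,dr .
$$
On this circle,
$$
\Big|\frac{1-\tilde r^2}{1-r^2}\Big|=\frac{1-\chi^2}{|1+\chi r|^2}\le\frac c\lambda,\qquad
|\tilde r|\le\frac{r_0+\chi}{1+\chi r_0}=\frac{1-\eps/\lambda}{1+\eps/\lambda}\le e^{-2\eps/\lambda},\qquad
\frac1{r_0}\le e^{2\eps/(1-\eps)} .
$$
Consequently,
$$
|e_j|\le c\,m\,n^{-q}\exp\Big(\frac{2\eps m}{1-\eps}-\frac{2\eps j}\lambda\Big).
$$
If $j>(1-\eps)^2n^2$, then $(1-\eps)j/\lambda>(1-\eps)^{-2}m$, and the exponent is at most $-2\eps^2m-2\eps^2j/\lambda$. The first bound in \eqref{mehlerbds}, with $t=2\eps^2/\lambda$, now gives
\begin{equation}\label{tail}
\sum_{j>(1-\eps)^2n^2}|e_jP_j(\x,\y)|\le c\,m\,n^{-q}\lambda^{q/2}e^{-2\eps^2m}\le c\,m\,e^{-2\eps^2m},\qquad\x,\y\in\RR^q .
\end{equation}

Fix $H$ as in \eqref{cmloc}, with $H=1$ on $[0,1-\eps]$. Take the radial filter $h_j=n^qH(\sqrt j/n)e_j$, which has order $n$. Its kernel is
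$$
\Phi(\x,\y)=\sum_jH(\sqrt j/n)e_jP_j(\x,\y)=n^q\int_{\RR^q}F_\lambda(\x,\z)\Phi_n(\z,\y)\,d\z .
$$
For each $\z$, one of $|\x-\z|$ and $|\z-\y|$ is at least $|\x-\y|/2$. Since $S>q$, the estimates \eqref{cmloc} and \eqref{Flloc} imply \eqref{loc}, with $A$ depending only on $\beta,q,S$. By \eqref{tail}, $|\Phi-F_\lambda|\le cme^{-2\eps^2m}$ everywhere. For large $\alpha$, comparison with \eqref{floor} gives \eqref{diag} and \eqref{pos}.

Finally, if $\alpha=n^2$, then $\lambda=1$ and $\Phi=F$. This kernel is nonnegative for all $U\le b^2$ by Lemma~\ref{goursat}(a), and $b\ge Cn$. \qed

\section{Proof of Theorem~\ref{agmtheo}}\label{pf2sect}

Write $B=Cn$ and $N=n^2$, and let $Q$, $w$, $\Delta$ be as in Lemma~\ref{potlemma}. To a radial filter $h$ of order $n$ we attach $F=\sum h_kP_k$ and $f=F(B^2,\cdot)$. Then
\begin{equation}\label{Rdef}
f(B^2t)\,e^{2B^2\sqrt t}=R(t)w(t)^N
\end{equation}
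for a polynomial $R$ of degree $<N$. By Lemma~\ref{goursat}, every real polynomial of degree $<N$ arises from exactly one filter. Moreover, the kernel is nonnegative for $|\x+\y|\le2B$ if and only if $R\ge0$ on $[0,\infty)$.

\medskip
\noindent\textit{Step 1: recovering the filter from $f$.} The following formula is suggested by the Weyl correspondence, but we verify it directly. Since $r=2/(1+s)-1$, the function $(1+s)^{-q}r^k$ is a polynomial in $1/(1+s)$ without constant term. Hence there is a polynomial $l_k$ such that
$$
\int_0^\infty e^{-sE}\,l_k(E)e^{-E}\,dE=(1+s)^{-q}r^k,\qquad s>0 .
$$
Let
$$
W_k(t)=\int_0^\infty\cosh\big(2t\sqrt{B^2-E}\big)\,l_k(E)e^{-E}\,dE .
$$
Then $|W_k(t)|\le c\cosh(2Bt)$, with $c$ depending only on $k$ and $q$. We claim that
\begin{equation}\label{inversion}
h_k=2^q\int_{\RR^q}f(|\z|^2)W_k(z_1)\,d\z .
\end{equation}
Indeed, replace $f$ on the right by the function \eqref{mehler} at $U=B^2$, with $r$ real. The identities
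$$
\int_{\RR^q}e^{-|\z|^2/s}\cosh\big(2z_1\sqrt{B^2-E}\big)\,d\z=(\pi s)^{q/2}e^{s(B^2-E)},\qquad1-r^2=\frac{4s}{(1+s)^2},
$$
show that the result is $r^k$. Gaussian decay allows us to differentiate under the integral sign at $r=0$. Thus the right side of \eqref{inversion} sends $P_j(B^2,\cdot)$ to $\delta_{j,k}$, which proves the claim.

\medskip
\noindent\textit{Step 2: concentration.} For each large $n$, let $R_n\not\equiv0$ have degree $<N$ and be nonnegative on $[0,\infty)$, and let $h^{(n)}$ be its filter. After multiplying by a positive constant, we may assume that $\max_{[0,\infty)}R_nw^N=1$. Define
$$
D_n(\z)=(R_nw^N)(|\z|^2)\,e^{-2B^2|\z|}\cosh(2B^2z_1).
$$
Let $\nu_n$ be the distribution of $|z_1|$ under the probability density on $\RR^q$ proportional to $D_n$. Rescaling \eqref{inversion} by $B$ gives
$$
h_k^{(n)}=K_n\int\frac{W_k(Bs)}{\cosh(2B^2s)}\,d\nu_n(s),
$$
where $K_n>0$ does not depend on $k$. For fixed $k$, the integrand is bounded uniformly in $n$ and $s$. Since $2B\sqrt{B^2-E}-2B^2\to-E$, dominated convergence shows that it tends to $(1+s)^{-q}r^k$, locally uniformly for $s>0$.

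We claim that $(\nu_n)$ is tight and that its limit points are supported on $[s_-,s_+]$. By (W3) and Lemma~\ref{potlemma}(b), the maximum of $R_nw^N$ is attained at some $t_n\in\Delta$. On $[t_n,t_n+1/N]$, the weight $w^N$ varies by a bounded factor. Markov's inequality on this interval gives $|R_n'|\le cN^3R_n(t_n)$. Hence $R_nw^N\ge c$ on $[t_n,t_n+c_1N^{-3}]$. Integrating over those $\z$ for which $|\z|^2$ lies in the latter interval and $|\z|-|z_1|\le1/N$, we obtain
\begin{equation}\label{mass}
\int_{\RR^q}D_n(\z)\,d\z\ge cN^{-c_2}.
\end{equation}
On the other hand,
$$
D_n(\z)\le(R_nw^N)(|\z|^2)\exp\big(-2C^2N(|\z|-|z_1|)\big).
$$
Fix $\eps>0$, and consider the set where $|\z|-|z_1|\ge\eps$ or $\mathrm{dist}(|\z|^2,\Delta)\ge\eps$. By (W3) and Lemma~\ref{potlemma}(b), the integral of $D_n$ over this set is $O(e^{-cN})$. Together with \eqref{mass}, this proves the claim.

It follows that $h_0^{(n)}>0$ for large $n$. Along any subsequence for which $\nu_n$ converges weakly to some $\nu^*$, we have
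\begin{equation}\label{limit}
\frac{h_k^{(n)}}{h_0^{(n)}}\longrightarrow
\int\Big(\frac{1-s}{1+s}\Big)^k\frac{d\nu^*(s)}{(1+s)^q}\Big/\int\frac{d\nu^*(s)}{(1+s)^q},\qquad k=0,1,\ldots.
\end{equation}
These limits are the moments of a probability measure on $[r_-,r_+]$. Thus (i) implies (ii).

\medskip
\noindent\textit{Step 3: the converse.} The set of sequences with $h_0=1$ that satisfy (i) is convex. By a diagonal argument, it is closed under termwise convergence. It therefore suffices to treat $h_k=((1-s^*)/(1+s^*))^k$ with $s^*\in[s_-,s_+]$.

Let $t^*=(s^*)^2$, fix $\eps>0$, and fix $m$ and $R_0$ as in Lemma~\ref{potlemma}(c). Put $R_n=R_0^{2i}$, where $i$ is the largest integer with $2im<N$. Then
$$
R_nw^N=(R_0w^m)^{2i}\,w^{N-2im},\qquad0<N-2im\le2m .
$$
The weight $w$ is bounded and positive. So, for $|t-t^*|\ge\eps$, the function $R_nw^N$ is at most $c4^{-i}$ times its maximum, with $c$ independent of $n$. The estimates of Step~2 now show that every limit point $\nu^*$ is supported where $|s^2-t^*|\le\eps$. We divide the filters by $h_0^{(n)}$ and use \eqref{limit}. Letting $\eps\to0$ sufficiently slowly with $n$ yields (i).

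\medskip
\noindent\textit{Step 4: asymptotics.} The first equation in \eqref{agm} implies $s_-<1<s_+$, and the second forces $s_+\to\infty$ as $C\to0$. In particular, $r_-\to-1$. By the classical asymptotics of the complete elliptic integral, the first equation gives $\pi s_+/2=\log(4s_+/s_-)+o(1)$. Hence
$$
s_-\sim4s_+e^{-\pi s_+/2}.
$$
The second equation then reads $s_+^2/2-2s_+/\pi+o(1)=C^{-2}$, so that $s_+=\sqrt2/C+2/\pi+o(1)$. Since $1-r_+\sim2s_-$, we obtain \eqref{rasymp}. \qed

\section{Application to groups of unresolved point-masses}\label{application}

In \cite[Section~6]{CM}, a galaxy or a cell is modeled by a group of point-masses. The members of such a group need not be separated at the scale $1/n$. One would still like the first conclusion of \cite[Theorem~3.1]{CM} to hold, namely that every source survives the thresholding. For positive sources, this is possible in a field of view of order $n/\log n$, and no choice of filter achieves it in a field of view of order $n$.

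\begin{cor}\label{appcor}
{\rm (a)} Let $0<\beta<\pi/\sqrt8$, let $n$ be large, and let $\Phi$ and $A$ be as in Corollary~\ref{globalcor}. Suppose that
$$
\tau=\sum_{\ell=1}^La_\ell\delta_{\x_\ell}+\tau_c,\qquad a_\ell\ge\mu>0,\qquad|\x_\ell|\le\beta n/\log n,
$$
where the signed measure $\tau_c$ has total variation at most $\mu/(8A)$. Put $M=\sum a_\ell$ and $\gamma=(8AM/\mu)^{1/S}$. Then, with no separation hypothesis,
$$
\{\x_1,\ldots,\x_L\}\subset\{\x:|\mathcal T(\tau;\x)|\ge\mu/2\}\subset\bigcup_{\ell=1}^L\{\x:|\x-\x_\ell|\le\gamma/n\}.
$$

{\rm (b)} For $A\ge1$ and $C>0$, there is $K=K(A,C)$ with the following property. Let $n\ge K$, and let the kernel of a filter of order $n$ satisfy $|\Phi|\le A$ and \eqref{diag}. Then there are $\x_1,\x_2$ with $|\x_1|,|\x_2|\le Cn$, and $a\in[1/K,K]$, such that
$$
\mathcal T(\delta_{\x_1}+a\delta_{\x_2};\x_1)=0 .
$$
\end{cor}

\pf (a) We follow the thresholding argument of \cite{CM}, with nonnegativity in place of separation. At $\x_\ell$, every source makes a nonnegative contribution, so the output is at least $\mu-\mu/8$. At distance more than $\gamma/n$ from all the sources, \eqref{loc} bounds its modulus by $AM\gamma^{-S}+\mu/8=\mu/4$.

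(b) We use Theorem~\ref{maintheo}(a) with $\beta=5$ and $\delta=1/2$. Choose $\alpha\ge\alpha_0$ such that $5/\log\alpha\le\min(C,1)$ and $\exp(\sqrt\alpha)>A$. For $n^2\ge\alpha$, condition \eqref{almostpos} must fail with $5/\log\alpha$ in place of $C$. Hence $\Phi(\x_1,\x_2)<-e^{-\alpha}$ for two points of the field of view. Take $a=\Phi(\x_1,\x_1)/|\Phi(\x_1,\x_2)|$ and $K=Ae^\alpha$. \qed

In part (a), groups at mutual distance at least $4\gamma/n$ give rise to parts of the thresholded set at mutual distance at least $2\gamma/n$, however crowded each group is. In part (b), there is no noise, and the ratio of the two intensities is bounded independently of $n$ and of the filter.

\section{Final remarks}\label{remark}

The field of view in \cite{CM} is a cube $|\x|_\infty\le Cn$. For radial filters, Theorem~\ref{maintheo} shows that the critical value of $C\log\alpha$ for this cube is $\pi/\sqrt{2q}$. Indeed, radial kernels are rotation invariant, and the lower bound uses only one diameter of the circumscribed ball, which may be taken to be a diagonal of the cube.

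Our lower bounds concern the multiplier form \eqref{kerneldef}, and not all methods that use the same moments. For example, the rescaled square $\Phi_{\lfloor n/2\rfloor}(\x/\sqrt2,\y/\sqrt2)^2$, of the kind used in \cite{cloninger}, is a linear combination of the products $\psi_\j(\x)\psi_\k(\y)$ with $|\j|_1,|\k|_1<n^2$. It is nonnegative and localized, with a field of view of order $n$. The loss of the factor $\log n$ is thus the price of combining nonnegativity with invariance under the fractional Fourier transforms.

The filters constructed in Theorem~\ref{maintheo}(b) depend on $n$ and $\alpha$, and we do not claim that they are monotone or nonnegative. We leave open the endpoint $\beta=\pi/\sqrt2$, as well as the exact analogue of Theorem~\ref{agmtheo} when nonnegativity is assumed only on the smaller set $|\x|,|\y|\le Cn$.

\end{document}
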